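# Multiagent Value Iteration with Ties and Arbitrary Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study infinite horizon dynamic programming problems whose control is split among several agents, and the value iteration algorithm in which the agents take turns minimizing over their own components. For finite monotone contractive models, Bertsekas proved that this algorithm finds an agent-by-agent optimal policy, provided that no two policies have the same cost function and that the starting point satisfies a descent condition. We remove the second hypothesis, and we determine, for every order of the agents, exactly which agents may be allowed to have ties. With two agents no restriction is needed. With three or more, a single finite discounted problem defeats every predetermined order and every tie-breaking rule. We then recover the full conclusion without either hypothesis by means of a vanishing switching tolerance, and we characterize the tolerance sequences that achieve this. Finally, we extend convergence to infinite state spaces and compact control sets.

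## 1. MULTIAGENT PROBLEM FORMULATION

This paper deals with infinite horizon dynamic programming (DP) problems in which $m\ge2$ agents share one cost function, and agent $\ell$ supplies the $\ell$th component of the control
$$u=(u_1,\ldots,u_m).$$
The number of controls is typically exponential in $m$. To avoid minimizing over all of them, Bertsekas [Ber20] proposed value iteration (VI) and optimistic policy iteration (PI) algorithms that minimize over one component at a time. His main result ([Ber20], Prop. 3.1) concerns finite monotone contractive models. It states that the VI algorithm eventually stays at an agent-by-agent optimal policy, that is, a policy that no single agent can improve. In the notation introduced below, it has two further hypotheses:

- **(U)** Distinct policies have distinct cost functions.
- **(I)** The initial pair $(J^0,\mu^0)$ satisfies $T_{\mu^0}J^0\le J^0$.

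Hypothesis (U) fails as soon as two controls have the same effect at some state, as happens with interchangeable agents. It is conjectured in [Ber20], without a counterexample, that (U) is hard to remove. It is also stated there that (I) is needed outside the discounted case, and the extension to infinite spaces is left open. Our results are as follows.

(a) Hypothesis (I) is unnecessary in every monotone contractive model. Under a weaker form of (U), we also bound the number of iterations after which the policy stops changing (Prop. 3.1).

(b) Given an order of the agents and a set $S$ of agents whose best responses may be nonunique, we give a necessary and sufficient condition for the algorithm always to converge to the cost function of an agent-by-agent optimal policy (Props. 3.1 and 4.1). In particular, (U) is not needed for this when $m=2$, while the conjecture of [Ber20] is correct when $m\ge3$.

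(c) Suppose that in its $k$th turn an agent changes its component only when it gains more than $\epsilon_k$, where $\epsilon_k\to0$. Then the full conclusion of [Ber20] holds, with neither (U) nor (I), if and only if $\alpha^{-mk}\epsilon_k\to\infty$, where $\alpha$ is the contraction modulus (Prop. 5.2).

(d) With arbitrary state spaces and compact control sets, under a continuity assumption, the costs converge to that of an agent-by-agent optimal policy if $\sum_k\epsilon_k=\infty$. For $m\ge3$ this condition is necessary (Prop. 6.1).

For multiagent PI with exact policy evaluation, ties can be handled by preferring the current component [Ber19], [Ber21]. We will see that this remedy does not carry over to VI. The closest later results that we know of rely on unique optimizers or on the same remedy, together with accurate evaluation. Su et al. [SZJ22] run each agent's Q-iteration to near convergence, and Ding, Tang, and Jing [DTJ25] evaluate each policy exactly. Our debts to the theory of coordinate descent are noted where they arise.

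### *The $\alpha$-Discounted MDP Case*

All our counterexamples are discounted Markovian decision problems (MDP). Such a problem has expected stage costs $g(x,u)$, transition probabilities $p_{xy}(u)$, and Q-factors
$$H(x,u,J)=g(x,u)+\alpha\sum_y p_{xy}(u)J(y).\tag{1.1}$$
Adding a constant to $J$ shifts all Q-factors equally. As observed in [Ber20], one can therefore enforce (I) in this case without changing the generated policies. This argument is unavailable for other models, such as stochastic shortest path problems.

### *The General Contractive DP Case*

Our positive results use the abstract model of [Ber18], [Ber20]. Until Section 6, the state space $X$ has $n<\infty$ elements, and each $x\in X$ has a nonempty finite set $U(x)$ of $m$-tuples, not necessarily a Cartesian product. A policy is a function $\mu$ with $\mu(x)\in U(x)$ for all $x$. Given a real-valued mapping $H$, we define, for $J:X\to\Re$,
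$$(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad (TJ)(x)=\min_{u\in U(x)}H(x,u,J).$$
Inequalities between functions are pointwise. We fix a positive function $v$ on $X$ and write $\|J\|=\sup_x|J(x)|/v(x)$. The following two assumptions are in force throughout.

**Assumption 1.1: (Monotonicity)** For every policy $\mu$, $J\le J'$ implies $T_\mu J\le T_\mu J'$.

**Assumption 1.2: (Contraction)** There is an $\alpha\in(0,1)$ such that $\|T_\mu J-T_\mu J'\|\le\alpha\|J-J'\|$ for all $\mu$, $J$, and $J'$.

They hold for the mapping (1.1) with $v\equiv1$, and for stochastic shortest path problems in which all policies are proper. They imply that $T_\mu$ and $T$ have unique fixed points, the cost function $J_\mu$ and the optimal cost function $J^*$. We use the following standard consequences ([Ber18], Chapter 2):
$$J\le J'+cv,\ \ c\ge0\quad\Longrightarrow\quad T_\mu J\le T_\mu J'+\alpha cv,\tag{1.2}$$
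$$T_\mu J\le J\quad\Longrightarrow\quad J^*\le J_\mu\le J,\tag{1.3}$$
$$\|J-J_\mu\|\le\frac{\|T_\mu J-J\|}{1-\alpha}.\tag{1.4}$$

## 2. AGENT-BY-AGENT VALUE ITERATION WITH A GENERAL SCHEDULE

The *line* of agent $\ell$ through a control $u\in U(x)$ is the set
$$L_\ell(x,u)=\{u'\in U(x)\mid u'_i=u_i\text{ for all }i\ne\ell\}.$$
We also put $L_0(x,u)=\{u\}$. A *schedule* is a sequence $\sigma_1,\sigma_2,\ldots$ in $\{0,1,\ldots,m\}$. Agent $\ell$ *acts* at step $t$ if $\sigma_t=\ell$, and a step with $\sigma_t=0$ is a policy evaluation step. The schedule is *fair* if every agent acts infinitely often.

Starting from any pair $(J^0,\mu^0)$, step $t$ of the algorithm computes
$$\mu^t(x)\in\mathop{\arg\min}_{u\in L_{\sigma_t}(x,\mu^{t-1}(x))}H(x,u,J^{t-1}),\quad x\in X,\qquad\quad J^t=T_{\mu^t}J^{t-1}.\tag{2.1}$$
Ties are broken arbitrarily, and any resulting sequence $\{J^t,\mu^t\}$ is called a *run*.

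The *cyclic* schedule is given by $\sigma_{mk+\ell}=\ell$ for $k\ge0$ and $1\le\ell\le m$. Steps $mk+1,\ldots,mk+m$ form *cycle* $k$. With this schedule, $(J^{mk},\mu^{mk})$ is the $k$th iterate of the multiagent VI algorithm of [Ber20]. Inserting evaluation steps between the cycles gives the multiagent optimistic PI algorithm of that paper.

### *Switching Tolerances*

In Sections 5 and 6 we also study a variant with the same cost per step. It uses the cyclic schedule and nonnegative *tolerances* $\epsilon_k\to0$. At a step $t$ of cycle $k$, it keeps $\mu^t(x)=\mu^{t-1}(x)$ whenever $H(x,\mu^{t-1}(x),J^{t-1})$ exceeds the minimum in Eq. (2.1) by at most $\epsilon_k$. At the other states it *switches* to a minimizer. As before, $J^t=T_{\mu^t}J^{t-1}$.

Let $\delta_t$ be the tolerance in force at step $t$, with $\delta_t=0$ for the algorithm (2.1). Both algorithms satisfy
$$G^t:=T_{\mu^{t-1}}J^{t-1}-J^t\ge0,\tag{2.2}$$
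$$J^t(x)\le H(x,u,J^{t-1})+\delta_t,\qquad u\in L_{\sigma_t}\big(x,\mu^{t-1}(x)\big).\tag{2.3}$$
In the algorithm with tolerances, a switch at state $x$ and step $t$ implies $G^t(x)>\delta_t$.

### *A Monotone Upper Bound*

Without (I), the iterates $J^t$ need not decrease, but they do so after a geometrically vanishing correction. Corrections of this kind are known from single-agent optimistic PI; see Canbolat and Rothblum [CaR13] and [Ber18], Section 2.5.1. There they are combined with full minimization in order to compare $J^t$ with $J^*$. Here we use only the inequality (2.2).

Let $r$ be the least nonnegative scalar with $T_{\mu^0}J^0\le J^0+rv$, and define
$$W^t=J^t+\frac{\alpha^tr}{1-\alpha}\,v,\qquad D=\|J^0-J^*\|+\frac r{1-\alpha}.$$

**Proposition 2.1: (Convergence of the Cost Iterates)** Every run of either algorithm satisfies
$$T_{\mu^t}J^t\le J^t+\alpha^trv,\qquad t\ge0,\tag{2.4}$$
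$$0\le G^t\le W^{t-1}-W^t,\quad t\ge1,\qquad\quad\sum_{t\ge1}(W^{t-1}-W^t)\le Dv.\tag{2.5}$$
In particular, $\{J^t\}$ is bounded in norm and converges pointwise to a function $\bar J$.

**Proof:** Equation (2.4) holds for $t=0$. If it holds for $t-1$, then Eq. (2.2) gives $J^t\le J^{t-1}+\alpha^{t-1}rv$. Applying $T_{\mu^t}$ and using Eq. (1.2), we obtain Eq. (2.4) for $t$. It follows that
$$W^{t-1}-W^t=J^{t-1}+\alpha^{t-1}rv-J^t\ge T_{\mu^{t-1}}J^{t-1}-J^t=G^t.$$
Equations (1.2) and (2.4) also give
$$T_{\mu^t}W^t\le J^t+\alpha^trv+\frac{\alpha^{t+1}r}{1-\alpha}\,v=W^t,$$
so $W^t\ge J^*$ by Eq. (1.3). Since $W^0\le J^*+Dv$, the bound on the sum follows. The sequence $\{W^t\}$ is thus nonincreasing and bounded, and $\|W^t-J^t\|\to0$. **Q.E.D.**

## 3. CONVERGENCE FROM AN ARBITRARY INITIAL CONDITION

We now identify the limit $\bar J$. For a policy $\mu$, write
$$A_\mu(x,u)=\frac{H(x,u,J_\mu)-J_\mu(x)}{v(x)}.$$

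**Definition 3.1: (Optimality for an Agent)** A policy $\mu$ is *optimal for* $\ell$ if $A_\mu(x,u)\ge0$ for all $x$ and all $u\in L_\ell(x,\mu(x))$. It is *agent-by-agent optimal* if it is optimal for each of $1,\ldots,m$. A run *succeeds* if $\bar J$ is the cost function of some agent-by-agent optimal policy, and it *fails* otherwise.

This notion of agent-by-agent optimality is the one of [Ber20]. Note that every policy is optimal for $\ell=0$.

**Definition 3.2: (Decisive Agent)** Agent $\ell$ is *decisive* if there are no two distinct policies that differ only in their $\ell$th components and are both optimal for $\ell$.

Thus a decisive agent has a unique best response to any feasible policies of the others. If $\mu$ and $\mu'$ differ only in their $\ell$th components and are both optimal for $\ell$, then $J_\mu=J_{\mu'}$. Indeed, both functions are fixed points of the contraction that minimizes $H$ over the common lines. Hence (U) implies that all agents are decisive.

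**Definition 3.3: (Window Condition)** Let $S\subset\{1,\ldots,m\}$. An interval of steps $\{p,\ldots,q\}$ is an *$S$-window* if every agent acts in it, and no agent of $S$ acts at a step $t$ with $p<t<q$. A schedule satisfies the *window condition for $S$* if it has $S$-windows with arbitrarily large $p$.

Every fair schedule satisfies this condition if $S$ is empty or if $m=2$. No schedule satisfies it if $|S|\ge3$. The cyclic schedule satisfies it exactly when $S\subset\{j,j+1\}$ for some $j$, with indices taken modulo $m$. This last case is the DP counterpart of results of Grippo and Sciandrone [GrS00] and Tseng [Tse01] on cyclic coordinate descent, where two of the blocks are exempt from uniqueness requirements.

To state a bound, choose $\Delta>0$ such that each of the finitely many numbers $A_\mu(x,u)$, with $u$ on a line through $\mu(x)$, is either zero or at least $\Delta$ in absolute value. Put
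$$N=\frac{2(n+1)D}{(1-\alpha)\Delta}.$$

**Proposition 3.1: (Convergence with Ties and Arbitrary Initial Conditions)** Consider a run of the algorithm (2.1), with any schedule and any initial pair.

(a) For all but at most $N$ steps $t$,
$$J_{\mu^{t-1}}=J_{\mu^t},\quad\text{and both }\mu^{t-1}\text{ and }\mu^t\text{ are optimal for }\sigma_t.\tag{3.1}$$
Moreover, for all sufficiently large $t$,
$$J_{\mu^t}=\bar J,\qquad\|J^t-\bar J\|\le\alpha\|J^{t-1}-\bar J\|.\tag{3.2}$$

(b) If the agents outside $S$ are decisive and the window condition for $S$ holds, then the run succeeds. More precisely, $\mu^p$ is agent-by-agent optimal for every $S$-window $\{p,\ldots,q\}$ with $p$ sufficiently large.

(c) If all agents are decisive and the schedule is fair, there is an agent-by-agent optimal policy $\bar\mu$ such that $\mu^t=\bar\mu$ for all sufficiently large $t$. For the cyclic schedule this holds for all $t\ge mN$.

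**Proof:** (a) Let $\eta_t=\|W^{t-1}-W^t\|+\alpha^{t-1}r$. Bounding the norm by a sum over the states and using Eq. (2.5), we obtain
$$\sum_{t\ge1}\eta_t\le nD+\frac r{1-\alpha}\le(n+1)D.$$
Call step $t$ *quiet* if $\eta_t<(1-\alpha)\Delta/2$. At most $N$ steps are not quiet.

Fix $t$ and write $\mu=\mu^{t-1}$. By Eqs. (2.2) and (2.4),
$$-\alpha^{t-1}rv\le J^{t-1}-T_\mu J^{t-1}\le J^{t-1}-J^t\le W^{t-1}-W^t.$$
Together with Eq. (1.4), this yields
$$\|J^{t-1}-J^t\|\le\eta_t,\qquad\|J^{t-1}-J_\mu\|\le\frac{\eta_t}{1-\alpha}.\tag{3.3}$$
Hence, for all $x$ and $u\in U(x)$,
$$\left|A_\mu(x,u)-\frac{H(x,u,J^{t-1})-J^t(x)}{v(x)}\right|\le\alpha\|J^{t-1}-J_\mu\|+\|J^t-J_\mu\|\le\frac{2\eta_t}{1-\alpha}.\tag{3.4}$$

Suppose that $t$ is quiet, so that the right side is less than $\Delta$. The fraction on the left is nonnegative for $u\in L_{\sigma_t}(x,\mu(x))$. For such $u$ we get $A_\mu(x,u)>-\Delta$, and therefore $A_\mu(x,u)\ge0$. Thus $\mu$ is optimal for $\sigma_t$.

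The same fraction vanishes at $u=\mu^t(x)$, so $|A_\mu(x,\mu^t(x))|<\Delta$, and therefore $A_\mu(x,\mu^t(x))=0$. This says that $T_{\mu^t}J_\mu=J_\mu$, so $J_{\mu^t}=J_\mu$. The policies $\mu$ and $\mu^t$ have the same lines $L_{\sigma_t}$, so $\mu^t$ is also optimal for $\sigma_t$. This proves Eq. (3.1) at every quiet step.

It follows that $J_{\mu^t}$ is eventually constant. Since $\eta_t\to0$, Eq. (3.3) shows that this constant is $\bar J$. The inequality in Eq. (3.2) then follows from $J^t=T_{\mu^t}J^{t-1}$ and $\bar J=T_{\mu^t}\bar J$.

(b) Take an $S$-window $\{p,\ldots,q\}$ such that all steps from $p$ onward are quiet. If $p<t<q$, then $\sigma_t$ is either $0$ or a decisive agent, so Eq. (3.1) gives $\mu^t=\mu^{t-1}$. Thus $\mu^p=\cdots=\mu^{q-1}$. For each $t$ in the window, this policy equals $\mu^{t-1}$ or $\mu^t$, so it is optimal for $\sigma_t$. Since all agents act in the window, it is agent-by-agent optimal, and its cost function is $\bar J$.

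(c) Now no quiet step changes the policy. Hence the policy is eventually constant, and by fairness and Eq. (3.1) it is agent-by-agent optimal.

For the cyclic schedule, one of the cycles $0,1,\ldots,\lfloor N\rfloor$ consists of quiet steps only. Let it be cycle $k$. Then $\bar\mu:=\mu^{mk}$ is unchanged during this cycle and is agent-by-agent optimal. By Eq. (3.3), $\|J^{mk}-J_{\bar\mu}\|<\Delta/2$.

Let $u\ne\bar\mu(x)$ lie on a line $L_\ell(x,\bar\mu(x))$. If $A_{\bar\mu}(x,u)=0$, replacing $\bar\mu(x)$ by $u$ would preserve the cost function and produce a second policy that is optimal for $\ell$. This contradicts decisiveness, so $A_{\bar\mu}(x,u)\ge\Delta$. Consequently, whenever $\|J-J_{\bar\mu}\|<\Delta/2$,
$$H(x,u,J)-H\big(x,\bar\mu(x),J\big)\ge(1-\alpha)\Delta\,v(x)>0.$$
A step from such a pair $(J,\bar\mu)$ therefore retains $\bar\mu$ and does not increase the distance to $J_{\bar\mu}$. By induction, $\mu^t=\bar\mu$ for all $t\ge mk$. **Q.E.D.**

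Parts (a) and (c) contain Props. 3.1 and 4.1 of [Ber20], with (I) removed and (U) weakened. For $m=2$ and the cyclic schedule, part (b) shows that all policies from some step onward are agent-by-agent optimal, under Assumptions 1.1 and 1.2 alone.

For later use, we note that *Eqs. (3.1) and (3.2) also hold for all sufficiently large $t$ in the algorithm with tolerances*. The only change in the proof of (a) is that the fraction in Eq. (3.4) is bounded below on the line by $-\delta_t/v(x)$, and this bound tends to zero.

## 4. NECESSITY OF THE WINDOW CONDITION

We begin with a small example. Its six-point orbit follows the pattern of Powell's example for coordinate descent [Pow73]. Here the orbit is driven by the evaluation error, which makes every move a strict improvement although the control set is finite.

**Example 4.1 (Failure with Three Agents)**

Consider a deterministic discounted problem with states $x_0,y_1,y_2,y_3$, where agents and the indices of the $y_i$ are taken modulo 3. State $y_i$ moves to $y_{i-1}$ at no cost, so $J^t(y_i)=\alpha^tJ^0(y_{i-t})$.

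At $x_0$ each of three agents chooses a bit. If the bits agree, the cost is 0 and the next state is $y_1$. Otherwise one agent $c$ is in the minority, the cost is 1, and the next state is $y_c$. The agent-by-agent optimal policies are the two unanimous ones, and both are optimal.

Use the cyclic schedule, start with agent 2 in the minority, and take any $J^0$ with $J^0(y_3)<J^0(y_2)$. Suppose that agent $t+1$ is in the minority before step $t$. Agent $t$ can keep its bit, with Q-factor $1+\alpha^tJ^0(y_2)$. Or it can flip its bit and leave agent $t+2$ in the minority, with Q-factor $1+\alpha^tJ^0(y_3)$. It strictly prefers to flip, so the pattern repeats forever, and $\bar J(x_0)=1$. The run thus fails for an open set of initial functions, regardless of the tie-breaking rule.

One might hope to avoid this behavior with an irregular schedule. The next proposition rules this out, using one MDP for all schedules. The schedule is stored in the initial function, and VI reads it back by iterating an expanding piecewise linear map. The simulation of piecewise linear recursions by VI, with subtraction represented by offsets, was used for a different purpose by Balaji et al. [BKN19].

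**Proposition 4.1: (Necessity of the Window Condition)** Let $\alpha\in(0,1)$ and let $S\subset\{1,\ldots,m\}$ be nonempty. There is an $\alpha$-discounted MDP with $2m+4$ states and Cartesian product control sets, in which all agents outside $S$ are decisive, and which has the following property. For every fair schedule that violates the window condition for $S$, there is an initial pair satisfying (I) from which every minimization in Eq. (2.1) has a unique solution, and the run fails.

**Proof:** The states are $x_0$, $o$, $o'$, $z$, and $a_c,b_c$ for $c=1,\ldots,m$.

*Controls at $x_0$.* Let $e_1,\ldots,e_m$ be the unit vectors of $\{0,1\}^m$, with addition modulo 2. For $i\in S$, let $V_i$ be the set of vectors whose $i$th coordinate is 0. For $i\notin S$, let $V_i=\{0\}$. Agent $i$ chooses $u_i\in V_i\cup\{*\}$. Let $d(u)$ be the sum of the components of $u$ that are not stars. We distinguish three kinds of controls:

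- A *plateau control with label $c$* has no stars and satisfies $d(u)=e_c$. Its cost is 1.
- An *exit* has exactly one star, say in position $i$, and the $i$th coordinate of $d(u)$ is 1. Its cost is 0.
- Any other control costs $2+j$, where $j$ is its number of stars.

A plateau control $u$ with label $c$ has two properties.

**(P1)** The line $L_i(x_0,u)$ contains an exit if and only if $i=c$. Indeed, for an agent $i$, the only starred control on this line has sum $e_c+u_i$, and the $i$th coordinate of $u_i$ is 0.

**(P2)** The line $L_i(x_0,u)$ contains at most one plateau control with a given label $c'$. It contains one if $c'=c$, or if $i\in S\setminus\{c,c'\}$. Indeed, the only candidate is obtained by adding $e_c+e_{c'}$ to $u_i$, and in the stated cases the result lies in $V_i$.

*The other states and the transitions.* All costs away from $x_0$ are zero. At $a_c$, each agent of $S$ chooses a bit, and the other agents have a single choice. The states $o,o',z,b_c$ have a single control. The transitions are as follows.

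- The states $o$ and $o'$ are absorbing.
- State $z$ stays at $z$ with probability $1/12$, and otherwise moves to $o$.
- State $a_c$ moves to $z$ with probability $1/2$. With probability $1/2$ it moves to the *selected state*, which is $a_c$ if the sum of the bits is even and $b_c$ if it is odd.
- State $b_c$ moves to $o$, $a_c$, and $b_c$ with probabilities $1/2$, $1/4$, and $1/4$.
- At $x_0$, a plateau control with label $c$ leads to each of the $m$ states $a_c$ and $b_j$, $j\ne c$, with probability $1/m$. Exits lead to $o'$, and the remaining controls lead to $o$.

For every policy, $J_\mu$ vanishes away from $x_0$, and $J_\mu(x_0)$ is the cost of $\mu(x_0)$. This cost determines the number of stars in $\mu(x_0)$. An agent outside $S$ can change a policy only by adding or removing a star at $x_0$, which changes $J_\mu$. Hence such an agent is decisive. Also, by (P1), no policy with $J_\mu(x_0)=1$ is agent-by-agent optimal. It therefore suffices to produce a run that uses plateau controls at $x_0$ forever.

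*The sequence of labels.* Fix a fair schedule that violates the window condition. Let $t_1<t_2<\cdots$ be all the steps at which an agent of $S$ acts and which are later than the first step of every $S$-window. There are infinitely many of them. The interval $\{t_j,\ldots,t_{j+1}\}$ is not an $S$-window, so some agent $\gamma_j$ does not act in it. Put $c_t=\gamma_j$ for $t_j\le t<t_{j+1}$, and $c_t=\gamma_1$ for $0\le t<t_1$. Then
$$c_t=c_{t-1}\quad\text{unless }t>t_1\text{ and }\sigma_t\in S,\tag{4.1}$$
$$\sigma_t\notin\{c_{t-1},c_t\}\quad\text{for all }t>t_1.\tag{4.2}$$

*The initial pair.* Let $\theta_c^t=-1$ if $c=c_t$, and $\theta_c^t=1$ otherwise. Define
$$\zeta_c^t=\sum_{j\ge1}(-1)^{j-1}3^{-j}\,\theta_c^{t+1}\cdots\theta_c^{t+j},\qquad t\ge0.$$
Then $|\zeta_c^t|\le1/2$ and $\zeta_c^{t-1}=\theta_c^t(1-\zeta_c^t)/3$. It follows that
$$\zeta_c^{t-1}<0\ \text{ if }c=c_t,\qquad\zeta_c^{t-1}>0\ \text{ if }c\ne c_t,\qquad\zeta_c^t=1-3|\zeta_c^{t-1}|.\tag{4.3}$$
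Set
$$J^0(a_c)=\zeta_c^0,\qquad J^0(z)=1/6,\qquad J^0(o')=2\alpha^{-t_1},$$
and $J^0=0$ at the other states. With $\beta=\alpha/12$, we have $J^t(z)=\beta^t/6$ and $J^t(o)=0$ for all $t$. The states $o,z,a_c,b_c$, $c=1,\ldots,m$, form a closed cost-free set, so $|J^t|\le1/2$ on them.

We claim that, for a suitable $\mu^0$, the following hold for all $t\ge0$ and all $c$:

1. $J^t(a_c)-J^t(b_c)=\beta^t\zeta_c^t$.
2. The control $\mu^t(a_c)$ selects $a_c$ if $c=c_t$, and $b_c$ otherwise.
3. The control $\mu^t(x_0)$ is a plateau control with label $c_t$.

For $t=0$, assertion 1 is true, and we choose $\mu^0$ to satisfy the other two. Assertion 2 can be met because $S$ is nonempty. For assertion 3, let agent $\sigma_{t_1}\in S\setminus\{\gamma_1\}$ choose $e_{\gamma_1}$, and let the others choose 0.

*The induction step.* Assume the claim for $t-1$. By assertion 1 and Eq. (4.3), $J^{t-1}(a_c)$ is strictly smaller than $J^{t-1}(b_c)$ if $c=c_t$, and strictly larger otherwise. If $\sigma_t\in S$, the acting agent can select either state, so its minimizer at $a_c$ is unique and satisfies assertion 2. If $\sigma_t\notin S$, the control at $a_c$ cannot change, and assertion 2 follows from Eq. (4.1).

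In both cases the selected state is the one with the smaller value of $J^{t-1}$. Hence
$$\begin{aligned}J^t(a_c)-J^t(b_c)&=\frac\alpha2J^{t-1}(z)+\frac\alpha2\min\{J^{t-1}(a_c),J^{t-1}(b_c)\}-\frac\alpha4\big(J^{t-1}(a_c)+J^{t-1}(b_c)\big)\\&=\alpha\beta^{t-1}\Big(\frac1{12}-\frac14|\zeta_c^{t-1}|\Big)=\beta^t\zeta_c^t,\end{aligned}$$
which is assertion 1.

At $x_0$, the Q-factor at step $t$ of a plateau control with label $c$ is
$$1+\frac\alpha m\Big(\sum_{j=1}^mJ^{t-1}(b_j)+\beta^{t-1}\zeta_c^{t-1}\Big).$$
This is less than 2, and by Eq. (4.3) it is uniquely minimized over the labels by $c=c_t$. By (P2) and Eqs. (4.1)-(4.2), the current line contains exactly one plateau control with that label. If $t\le t_1$, exits have Q-factor $2\alpha^{t-t_1}\ge2$. If $t>t_1$, the line contains no exit, by (P1) and Eq. (4.2). All remaining controls have Q-factor at least 2. The minimizer is therefore unique and satisfies assertion 3.

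This proves the claim, so $\bar J(x_0)=1$ and the run fails. Finally, adding a large constant to $J^0$ enforces (I) without changing any minimizer or the limit. **Q.E.D.**

Propositions 3.1(b) and 4.1 combine into the announced characterization. *For a fair schedule and a set $S$, every run succeeds on every problem whose agents outside $S$ are decisive if and only if the window condition for $S$ holds.* Even one agent with ties can cause failure, as the schedule $1,2,1,3,1,2,1,3,\ldots$ with $S=\{1\}$ shows. If three agents may have ties, no predetermined schedule guarantees success.

## 5. ENSURING CONVERGENCE WITH UNRESTRICTED TIES

We now give two ways to remove all assumptions on ties.

### *Randomized Schedules*

The first is to choose the acting agent at random. Random orders were used for a similar purpose in the policy optimization method of Kuba et al. [KCW22].

**Proposition 5.1: (Convergence with a Randomized Schedule)** Fix any initial pair for the algorithm (2.1). Suppose that, conditionally on the past, each agent acts at step $t$ with probability at least $p_t$, where the $p_t\ge0$ are constants. Let $B_t$ be 1 if $\mu^{t-1}$ is not agent-by-agent optimal, and 0 otherwise. Then
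$$E\Big\{\sum_{t\ge1}p_tB_t\Big\}\le N.$$
If $\sum_tp_t=\infty$, the run succeeds with probability one.

**Proof:** If $B_t=1$, there is an agent for which $\mu^{t-1}$ is not optimal. With conditional probability at least $p_t$ this agent acts, and then Eq. (3.1) is violated. By Prop. 3.1(a), every sample path has at most $N$ violations. Taking expectations gives the bound.

If $\sum_tp_t=\infty$, it follows that with probability one $B_t=0$ infinitely often. By Eq. (3.2), the run then succeeds. **Q.E.D.**

With independent uniform choices, the expected number of steps whose policy is not agent-by-agent optimal is thus at most $mN$. However, the policy may keep changing among policies of equal cost.

### *Vanishing Tolerances*

The second way is deterministic and also makes the policy stop changing. Keeping the current policy when it is nearly a best response is a familiar device in learning in games; see, e.g., Arslan and Yüksel [ArY17]. We determine exactly how fast the tolerance may vanish.

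**Proposition 5.2: (Exact Conditions on the Tolerances)** Fix $m$, $\alpha$, and nonnegative tolerances $\epsilon_k\to0$. Consider all runs of the algorithm with tolerances, from all initial pairs, on all finite problems that satisfy Assumptions 1.1 and 1.2 with modulus $\alpha$.

(a) The policy is eventually constant and agent-by-agent optimal in every run if and only if $\alpha^{-mk}\epsilon_k\to\infty$.

(b) For $m\ge3$, every run succeeds if and only if the sequence $\{\alpha^{-mk}\epsilon_k\}$ is unbounded.

**Proof:** *Sufficiency.* Fix a run. By the remark at the end of Section 3, Eqs. (3.1) and (3.2) hold for large $t$, so $\|J^t-\bar J\|=O(\alpha^t)$. For large $t$, both $T_{\mu^{t-1}}$ and $T_{\mu^t}$ have the fixed point $\bar J$, and therefore
$$\|G^t\|=\|T_{\mu^{t-1}}J^{t-1}-T_{\mu^t}J^{t-1}\|\le2\alpha\|J^{t-1}-\bar J\|.$$
Hence there is a constant $C$ such that $G^t(x)\le C\alpha^{mk}$ for all $x$, all $k$, and all steps $t$ of cycle $k$.

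A cycle with $\epsilon_k\ge C\alpha^{mk}$ thus contains no switch. If $k$ is also large, Eqs. (3.1) and (3.2) show that its policy is agent-by-agent optimal and has cost function $\bar J$. Under the condition of (a), this applies to all sufficiently late cycles. Under the condition of (b), it applies to infinitely many.

*Necessity.* If the condition of (a) is violated, there is a $C>0$ such that
$$\epsilon_k<C\alpha^{mk}\tag{5.1}$$
for infinitely many $k$. If the condition of (b) is violated, we can choose $C$ so that this holds for all $k$.

We use a deterministic discounted problem with a state $x_0$, a cost-free absorbing state $o$, and $m$ states $y_i$, where $y_i$ moves to $y_{i-1}$ at no cost. Agents, labels, and the indices of the $y_i$ are taken modulo $m$. Let $J^0(y_0)=-C\alpha^{-m}$, and $J^0=0$ elsewhere. Then
$$\alpha J^{t-1}(y_i)=\begin{cases}-C\alpha^{t-m}&\text{if }i\equiv t-1,\\0&\text{otherwise.}\end{cases}$$
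At a step $t$ of cycle $k$, a move to $y_{t-1}$ is therefore better than a move to any other $y_i$ by at least $C\alpha^{mk}$.

For (a), let agents 1 and 2 each choose a bit at $x_0$, at no cost. Let the next state be $y_0$ if the bits agree, and $y_1$ otherwise. In every cycle that satisfies Eq. (5.1), the bits agree after the step of agent 1, and agent 2 then flips its bit. So the policy changes infinitely often.

For (b), give $x_0$ the controls and costs of Prop. 4.1 with $S=\{1,\ldots,m\}$. Let a plateau control with label $c$ lead to $y_c$, and let all other controls lead to $o$. Start from a plateau control with label $m-1$.

Suppose that the label before step $t$ is $t-2$. Since $m\ge3$, the acting agent $t$ differs from $t-2$ and $t-1$. By (P1) and (P2), its line contains no exit and contains a plateau control with label $t-1$. This control is the unique minimizer, and by Eq. (5.1) the agent switches to it. By induction the run uses plateau controls forever, so $\bar J(x_0)=1$ and the run fails. **Q.E.D.**

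In particular, with $\epsilon_k=1/(k+1)$, *every conclusion of Prop. 3.1 of [Ber20] holds for finite problems under Assumptions 1.1 and 1.2 alone*. This choice requires no knowledge of $\alpha$, $v$, or $\Delta$, and the final policy is exactly agent-by-agent optimal.

## 6. INFINITE STATE AND CONTROL SPACES

Let $X$ now be an arbitrary set, and let $\mathcal B(X)$ be the space of functions of finite norm. As in [Ber18], Chapter 2, no measurability is required of policies. We assume that every $T_\mu$, and also $T$ (defined with an infimum), maps $\mathcal B(X)$ into itself, and that Assumptions 1.1 and 1.2 hold on $\mathcal B(X)$. Equations (1.2)-(1.4) and the definitions of Section 3 carry over. We add the following assumption.

**Assumption 6.1: (Compactness and Continuity)** Each $U(x)$ is either a finite set or a Cartesian product of $m$ compact metric spaces. Moreover, $H(x,u^j,J^j)\to H(x,u,J)$ whenever $u^j\to u$ in $U(x)$, and $J^j\to J$ pointwise with $\sup_j\|J^j\|<\infty$.

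The minima in the algorithms are then attained, and Prop. 2.1 holds with the same proof.

By dominated convergence, the assumption covers bounded-cost discounted problems with any state space, finite control sets, and countably supported transitions. By Scheffé's lemma, it also covers those with countably many states, compact product control sets, and $g(x,u)$ and $p_{xy}(u)$ continuous in $u$. It generally does not cover deterministic systems in which both the state and the control are continuous.

**Proposition 6.1: (Convergence for Infinite Spaces)** Let Assumption 6.1 hold, let the schedule be cyclic, and let $J^0\in\mathcal B(X)$ and $\mu^0$ be arbitrary. In each of the following cases, $J^t$ converges pointwise to the cost function of an agent-by-agent optimal policy $\bar\mu$, where $\bar\mu(x)$ is a limit point of $\{\mu^t(x)\}$ for every $x$:

(a) The algorithm (2.1) is used, and all agents are decisive except possibly two that are consecutive modulo $m$.

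(b) The algorithm with tolerances is used, and $\sum_k\epsilon_k=\infty$.

Conversely, if $m\ge3$ and $\sum_k\epsilon_k<\infty$, the algorithm with tolerances has a failing run on some problem that satisfies Assumption 6.1.

**Proof:** In case (a), let $K(x)$ be the set of all cycles. In case (b), let it be the set of cycles with no switch at $x$. Then Eq. (2.5) gives
$$\sum_{k\notin K(x)}\epsilon_k\le\sum_{t\ge1}G^t(x)\le Dv(x),$$
so $K(x)$ is infinite in this case as well.

For each $x$, choose a subsequence of $K(x)$ along which $\mu^{mk+i}(x)$ converges for each $i=0,\ldots,2m$, and call the limit $\nu^i(x)$. This defines policies $\nu^0,\ldots,\nu^{2m}$. The subsequence depends on $x$, but the entire sequence $\{J^t\}$ is bounded and converges pointwise to $\bar J\in\mathcal B(X)$. We may therefore pass to the limit in
$$J^{mk+i}(x)=H\big(x,\mu^{mk+i}(x),J^{mk+i-1}\big)$$
at each $x$ separately. This gives $\bar J=T_{\nu^i}\bar J$, so $J_{\nu^i}=\bar J$ for all $i$.

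For $i\ge1$, the policies $\nu^{i-1}$ and $\nu^i$ differ at most in component $\sigma_i$. Let $u\in L_{\sigma_i}(x,\nu^{i-1}(x))$. Along the chosen subsequence there are controls $u^k\in L_{\sigma_i}(x,\mu^{mk+i-1}(x))$ that converge to $u$. In the finite case we take $u^k=u$ for large $k$. In the product case we replace component $\sigma_i$ of $\mu^{mk+i-1}(x)$ by that of $u$. Passing to the limit in Eq. (2.3) gives $\bar J(x)\le H(x,u,\bar J)$. Hence both $\nu^{i-1}$ and $\nu^i$ are optimal for $\sigma_i$.

In case (a), let $S$ consist of the two exceptional agents. There is an $S$-window $\{p,\ldots,p+m-1\}\subset\{1,\ldots,2m\}$, and the argument of Prop. 3.1(b) shows that $\nu^p$ is agent-by-agent optimal. In case (b), the choice of $K(x)$ gives $\nu^0=\cdots=\nu^m$, so $\nu^0$ is agent-by-agent optimal.

For the converse, define
$$\lambda_t=\sum_{s>t}(\delta_s+2^{-s}),\qquad\Lambda=2\lambda_0.$$
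These numbers are finite, $\lambda_t\downarrow0$, and $\lambda_{t-1}-\lambda_t>\delta_t$. Consider a discounted problem with a single state. Agent $i$ chooses a pair $(u_i,\xi_i)$, where $\xi_i\in[0,\lambda_0]$, and $u_i$ is as at the state $x_0$ of Prop. 4.1 with $S=\{1,\ldots,m\}$. The stage cost is
$$\Lambda g(u)+\max_i\xi_i,$$
where $g(u)$ is the cost defined there. Start from a plateau control with label $m-1$, and with $\xi_i=\lambda_{i-1}$.

Suppose that before step $t$ the label is $t-2$ modulo $m$, the acting agent holds $\xi=\lambda_{t-1}$, and the following agents in cyclic order hold $\lambda_t,\ldots,\lambda_{t+m-2}$. By (P1), the least stage cost on the current line is $\Lambda+\lambda_t$. The gain $\lambda_{t-1}-\lambda_t$ exceeds the tolerance, so the agent switches. By (P2), it may choose the minimizer with label $t-1$ and $\xi=\lambda_{t+m-1}$, and this continues the pattern.

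The resulting run has $\bar J=\Lambda/(1-\alpha)$. A control with stage cost $\Lambda$ must be a plateau control with $\xi=0$, and by (P1) it is not agent-by-agent optimal. So the run fails. **Q.E.D.**

Randomization cannot replace tolerances in this generality. Let $m\ge3$, and take the disjoint union of copies of the MDP of Prop. 4.1 with $S=\{1,\ldots,m\}$, one for each fair schedule without evaluation steps. Give each copy the initial pair constructed for its schedule, before the final shift. Here $t_1=1$ for every copy, so the initial function is bounded, and Assumption 6.1 holds. Every such schedule fails on its own copy. A schedule of independent uniform choices therefore fails with probability one.

## 7. CONCLUDING REMARKS

The two extra hypotheses of the convergence theorem of [Ber20] play different roles. The initial condition can be dropped. The uniqueness hypothesis can be weakened exactly to the extent described by the window condition, and it can be dropped altogether when the agents use the tolerances $\epsilon_k=1/(k+1)$. The same tolerances give convergence of the costs for infinite spaces.

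Our proofs use the fact that all states are updated at every step. When states are updated asynchronously, the initial condition matters even for a single agent [WiB93], and we have not treated that case. Deterministic problems with continuous states and controls also remain open.
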